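\documentclass[wcp]{jmlr}

\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dW}{d_{\mathrm W}}
\newcommand{\law}{\mathcal{L}}

\title{Training-conditional coverage of symmetric stacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A symmetric stack conformalizes the out-of-fold predictions of an ensemble and has exact marginal validity. We ask whether it is also valid given the training sample, with no stability assumption on the base-learners. For $K$ folds redrawn at each prediction, and a fixed or well-conditioned least squares meta-learner, the worst-case conditional coverage error, averaged over nominal levels, has exact order $1/K+\sqrt{K/n}$. Leaving one fold unscored removes the term $1/K$. Without this change, a least squares stack of $O(\sqrt K)$ base-learners can have coverage near zero for a fraction $\alpha$ of training samples.
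\end{abstract}

\begin{keywords}
Conformal prediction, stacking, training-conditional coverage, cross-validation, exchangeability.
\end{keywords}

\section{Introduction}\label{sec:intro}

The marginal guarantee of conformal prediction \citep{vovk2005} is an average over training samples, but a user has only one such sample. For inductive conformal prediction the distinction is minor, because the miscoverage given the data concentrates near the nominal level $\alpha$ \citep{vovk2012}. For the full method it is serious: \citet{bian} construct a learner whose conditional miscoverage is nearly one with probability nearly $\alpha$. They also prove an assumption-free conditional guarantee for the CV+ method of \citet{barber}, at level $2\alpha$, which is also the level obtained without stability for the sequential method of \citet{cheng}. Conditional guarantees at level $\alpha$ for full conformal prediction have relied on algorithmic stability \citep{liang,pournaderi,amann} or on particular high-dimensional regression models \citep{gibbs}.

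The symmetric stack of \citet{marques} lies between these methods. It is a stacked ensemble \citep{wolpert,breiman} in which the future pair is placed in one of $K$ folds, so that it helps to train the models for all the other folds. It resembles full conformal prediction in having exactly exchangeable scores, and CV+ in holding out a whole fold from each model. We ask which of the two it resembles conditionally on the training sample, and find that it behaves like neither. Conditional validity holds in the worst case if and only if both the number of folds and their size diverge, so ten-fold and leave-one-out stacks both fail. The failure for a fixed number of folds has a simple cure: if one fold is used for training but is not scored, the conditional error, averaged over levels, falls to order $n^{-1/2}$. As far as we know, these are the first conditional guarantees at level $\alpha$ for a method that trains arbitrary learners on the future pair. Our examples build on the modular sums of \citet{bian}, and our upper bounds owe to \citet{soloff} the idea that subsampling stabilizes any learner.

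Section \ref{sec:setup} defines the conditional miscoverage and the two kinds of meta-learner that we treat. Section \ref{sec:buffer} adds an unscored buffer to the stack and bounds its conditional error. Section \ref{sec:plain} deduces a bound for the original stack and shows that it is sharp. Section \ref{sec:large} shows that a least squares meta-learner can amplify the defect of the original stack into a complete failure. Section \ref{sec:end} discusses the scope of the results. All proofs are in the Appendix.

\section{Conditional miscoverage}\label{sec:setup}

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent copies of a pair $(X,Y)\in\mathbb{R}^d\times\mathbb{R}$, where $N=n+1$. The first $n$ pairs form the training sample $D$, and the last is the future pair. Suppose that $N=Kt$ with $K\geq2$. Independently of the data, draw a uniform partition of $\{1,\dots,N\}$ into folds $A_1,\dots,A_K$ of size $t$, numbered so that $N\in A_1$.

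We collect the $M$ base-learners in a map $\hat\mu(S,x)\in\mathbb{R}^M$ that does not depend on the order of the sample $S$. Let $S_k$ consist of the pairs with indices outside $A_k$. The second-level pairs are
\[
  W_i=(Z_i,Y_i),\qquad Z_i=\hat\mu(S_k,X_i),\qquad i\in A_k,
\]
and $\hat\nu$ denotes their empirical law. A meta-learner assigns a prediction function $\psi_\nu$ to each law $\nu$ on $\mathbb{R}^{M+1}$. Given a conformity function $\rho$, put $r_\nu(z,y)=\rho(y,\psi_\nu(z))$ and
\[
  \Phi(w,\nu)=\nu\{r_\nu>r_\nu(w)\}+\tau\,\nu\{r_\nu=r_\nu(w)\},
\]
where $\tau$ is an independent uniform variable on $[0,1]$. The smoothed conformal p-value of the future pair is $p=\Phi(W_N,\hat\nu)$.

The same experiment can be generated by drawing the $N$ pairs and an unrestricted partition first, and then appointing a uniformly chosen pair as the future one. The smoothed rank of a uniformly chosen member of a list is uniform. Hence
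\begin{equation}\label{eq:sym}
  \text{$p$ is uniform, and independent of everything determined before the appointment.}
  \tag{$\star$}
\end{equation}
This is the marginal validity established by \citet{marques}. Our objects are the training-conditional miscoverage and its mean error over levels,
\[
  m_\alpha=\Pr(p\leq\alpha\mid D),\qquad \mathcal{E}=\E\int_0^1|m_\alpha-\alpha|\,d\alpha .
\]
The prediction set of \citet[Proposition 2]{marques} corresponds to taking $\tau=1$. Its conditional miscoverage is at most $m_\alpha$, and in the absence of ties the difference has mean less than $1/N$.

Since $Y_N$ is unknown, a symmetric stack has to be run transductively, refitting $K-1$ sets of base-learners for each candidate response. Drawing new folds for each future pair adds only one fit to this cost, and $m_\alpha$ is then the long-run error frequency of a user who holds $D$.

We treat two kinds of meta-learner.
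\begin{description}
\item[(F)] \emph{Fixed.} The function $\psi_\nu$ does not depend on $\nu$. It may, for instance, average the base-learners, or report a single one that is itself a tuned ensemble. The data distribution, the base-learners and $\rho$ are arbitrary.
\item[(LS)] \emph{Least squares.} Here $\psi_\nu(z)=\beta^\top z$, with $\beta$ minimizing $\int(y-\beta^\top z)^2d\nu$, and $\rho$ is the absolute residual. We assume that $|Y|\leq1$, that $Y$ has a conditional density given $X$ bounded by $\kappa$, and that, for some $\lambda>0$ and every sample $S$,
\[
  \|\hat\mu(S,\cdot)\|\leq1,\qquad \E\big[\hat\mu(S,X)\hat\mu(S,X)^\top\big]\succeq\lambda I .
\]
\end{description}
Neither case relates the models fitted to different samples, so changing one observation may change every prediction completely. Throughout, $c=1$ in case (F), and $c\geq1$ is a constant depending only on $(M,\kappa,\lambda)$ in case (LS).

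\section{Buffered stack}\label{sec:buffer}

Suppose now that $N=Kt+b$, with $K\geq1$ and $b\geq1$, and give the partition one more block $A_0$, of size $b$. The partition is still uniform subject to $N\in A_1$. The pairs in this \emph{buffer} belong to every $S_k$, so they train all the base-learners, but they have no second-level pairs: $\hat\nu$ is the empirical law of the other $Kt$. Taking $b=t$ amounts to leaving one fold of an ordinary stack unscored. Property (\ref{eq:sym}) still holds, with the future pair appointed from outside the buffer, so marginal validity remains exact.

\begin{proposition}\label{prop:buffer}
For a buffered stack of type (F) or (LS), with $s=\min\{t,b\}$,
\[
  \mathcal{E}\leq\frac{4c}{\sqrt s}
  \qquad\text{and}\qquad
  \E\sup_\alpha|m_\alpha-\alpha|\leq\frac{\sqrt{8c}}{s^{1/4}} .
\]
\end{proposition}

For fixed $K$ and $b=t$, the first bound has order $n^{-1/2}$, the same order as for a conformity score chosen before seeing any data. For convergence alone, the buffer may be a vanishing fraction of the sample.

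The buffer helps for the following reason. Redistributing pairs between $A_0$ and a fold $A_\ell$ changes the $\ell$-th model and no other. This randomness makes the $\ell$-th model insensitive, in distribution, to the presence of the future pair. We can therefore remove the future pair from the models one at a time.

\section{Unbuffered stack}\label{sec:plain}

We return to the stack of Section \ref{sec:setup}. Each fold has weight $1/K$ in $\hat\nu$, so the stack is close to a buffered one when $K$ is large.

\begin{proposition}\label{prop:upper}
For an unbuffered stack of type (F) or (LS),
\[
  \mathcal{E}\leq\frac{2c}{K}+\frac{4c}{\sqrt t}
  \qquad\text{and}\qquad
  \E\sup_\alpha|m_\alpha-\alpha|\leq\frac{2c}{K}+\frac{\sqrt{8c}}{t^{1/4}} .
\]
\end{proposition}

Both terms of the first bound are necessary, even with a single base-learner.

\begin{proposition}\label{prop:lower}
Let $N\geq100$ and let $L\geq2$ be an integer. There are two problems with $M=1$, satisfying the assumptions of (LS) with $\kappa=8$ and $\lambda=1/(2L)$, in which the unbuffered stack has, respectively,
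\[
  \E|m_\alpha-\alpha|\geq\frac{1}{4\pi LK}-\frac{2c}{\sqrt t}
  \qquad\text{and}\qquad
  \E|m_\alpha-\alpha|\geq\frac{\alpha}{1000\sqrt t},
\]
for every $\alpha\in[1/L,1/2]$. This holds both for least squares and for the fixed meta-learner $\psi(z)=15z/16$.
\end{proposition}

Together, the two propositions answer the question posed in the Introduction.

\begin{corollary}\label{cor:rate}
Take suprema either over all problems of type (F), or over all problems of type (LS) with $M=1$, $\kappa=8$ and a given $\lambda\leq1/8$. For unbuffered stacks with $N\geq100$,
\[
  \sup\mathcal{E}\asymp\frac1K+\sqrt{\frac KN}.
\]
Moreover, fix $\alpha\in(0,1/2]$, with $\lambda\leq\alpha/4$ in case (LS). Then $\sup\E(m_\alpha-\alpha)_+$ tends to zero if and only if $K\to\infty$ and $N/K\to\infty$. It has exact order $1/K$ when $K\leq N^{1/5}$.
\end{corollary}

The worst-case value of $\mathcal{E}$ is thus smallest for $K\asymp n^{1/3}$, where it has order $n^{-1/3}$. No choice of $K$ attains the order $n^{-1/2}$ of the buffered stack. The examples have no ties, so the corollary's statements about $(m_\alpha-\alpha)_+$ also hold for the unsmoothed prediction set.

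\section{Enlarging the ensemble}\label{sec:large}

The term $1/K$ has an algebraic source. Suppose that each model records a sum, modulo one, over its own training sample. Any $K-1$ of these records can be independent of the sum over all $N$ pairs, while the $K$ records add up to $K-1$ times that sum. With a fixed meta-learner, this information moves the p-value by only $O(1/K)$. Least squares can extract it, given enough base-learners.

\begin{proposition}\label{prop:collapse}
For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. For all $K\geq2$ and $M\geq C_\epsilon\sqrt K$, there is a problem of type (LS), not depending on $n$, whose unbuffered stack satisfies
\[
  \limsup_{t\to\infty}\,\E|p-U_D|\leq\epsilon,
\]
where $U_D$ is a uniform variable determined by the training sample. Consequently, for every $\alpha$,
\[
  \limsup_{t\to\infty}\,\E\big|m_\alpha-I\{U_D\leq\alpha\}\big|\leq3\sqrt\epsilon .
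\]
\end{proposition}

In this problem, whether the future pair is covered is essentially decided before it is drawn. About a fraction $\alpha$ of training samples give coverage near zero, which is the worst behavior that marginal validity allows. Proposition \ref{prop:buffer} applies to the same distribution and the same learners, and shows that leaving one fold unscored gives $m_\alpha\to\alpha$ in probability.

Stability of the base-learners would not have prevented the failure. Multiplying all of them by a small constant makes them as uniformly stable as we wish, and leaves the least squares residuals unchanged.

\section{Concluding remarks}\label{sec:end}

A symmetric stack is conditionally valid without any stability of its base-learners when it has many large folds, or large folds and a growing buffer. The folds must be redrawn for each prediction. To see this, let $X$ be a fair bit, let $Y$ be independent and uniform on $[7/8,1]$, and use the absolute residual of a learner that predicts the parity of the sum of the features in $S$. Then $Z_N$ is determined by $D$ and the partition. If $\hat\pi$ is the fraction of folds whose model predicts $0$, pairwise independence of the $K$ parities gives $\E[p\mid Z_N=0]=\E\hat\pi^2=(1+1/K)/4\leq3/8$. So $p$ is far from uniform given $D$ and the partition.

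Our results do not address the feasible stack of \citet{marques} or the normalized residuals used in its implementation. Two questions also remain open. At a single level $\alpha$, the worst-case dependence on the fold size is located only between $t^{-1/2}$ and $t^{-1/4}$. For least squares, we do not know whether the density and eigenvalue assumptions can be removed.

\begin{thebibliography}{99}

\bibitem[Amann(2025)]{amann}
N. Amann. Conditional validity and a fast approximation formula of full conformal prediction sets. arXiv:2508.05272, 2025.

\bibitem[Barber et~al.(2021)]{barber}
R. F. Barber, E. J. Cand\`es, A. Ramdas, and R. J. Tibshirani. Predictive inference with the jackknife+. \emph{Annals of Statistics}, 49(1):486--507, 2021.

\bibitem[Bian and Barber(2023)]{bian}
M. Bian and R. F. Barber. Training-conditional coverage for distribution-free predictive inference. \emph{Electronic Journal of Statistics}, 17(2):2044--2066, 2023.

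\bibitem[Breiman(1996)]{breiman}
L. Breiman. Stacked regressions. \emph{Machine Learning}, 24:49--64, 1996.

\bibitem[Cheng et~al.(2026)]{cheng}
C. Cheng, R. Liang, and R. F. Barber. Rolling conformal prediction in sequential model training. arXiv:2609.26951, 2026.

\bibitem[Gibbs and Cand\`es(2025)]{gibbs}
I. Gibbs and E. J. Cand\`es. Characterizing the training-conditional coverage of full conformal inference in high dimensions. arXiv:2502.20579, 2025.

\bibitem[Ledoux and Talagrand(1991)]{ledoux}
M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Liang and Barber(2025)]{liang}
R. Liang and R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295, revised 2025.

\bibitem[Marques~F.(2025)]{marques}
P. C. Marques F. Stacked conformal prediction. \emph{Proceedings of Machine Learning Research}, 266, 2025. arXiv:2505.12578.

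\bibitem[Massart(1990)]{massart}
P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3):1269--1283, 1990.

\bibitem[Pournaderi and Xiang(2024)]{pournaderi}
M. Pournaderi and Y. Xiang. Training-conditional coverage bounds for uniformly stable learning algorithms. arXiv:2404.13731, 2024.

\bibitem[Soloff et~al.(2024)]{soloff}
J. A. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. \emph{Journal of Machine Learning Research}, 25(131):1--35, 2024.

\bibitem[Steinke and Zakynthinou(2020)]{steinke}
T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In \emph{Conference on Learning Theory}, 2020.

\bibitem[Vershynin(2018)]{vershynin}
R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Vovk(2012)]{vovk2012}
V. Vovk. Conditional validity of inductive conformal predictors. In \emph{Asian Conference on Machine Learning}, pages 475--490, 2012.

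\bibitem[Vovk et~al.(2005)]{vovk2005}
V. Vovk, A. Gammerman, and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Warren(1968)]{warren}
H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133:167--178, 1968.

\bibitem[Wolpert(1992)]{wolpert}
D. H. Wolpert. Stacked generalization. \emph{Neural Networks}, 5(2):241--259, 1992.

\end{thebibliography}

\newpage

\appendix

\section*{Appendix: Proofs}

Write $\law$ for a law and $\dW$ for the Wasserstein distance of order one on $\mathbb{R}$. This distance equals the $L^1$ distance between distribution functions, and also the largest difference between the expectations of a $1$-Lipschitz function. It is jointly convex, and $\mathcal{E}=\E\,\dW(\law(p\mid D),\mathrm{Unif})$. The symbols $\varepsilon_j$ denote independent fair signs. We assume the usual measurability of suprema and use four standard facts.
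\begin{enumerate}
\item[(a)] For $t$ independent draws from $F$, $\Pr(\|\hat F-F\|_\infty>u)\leq2e^{-2tu^2}$ \citep{massart}. Hence $\E\|\hat F-F\|_\infty^2\leq(1+\log2)/(2t)<1/t$.
\item[(b)] If each $f_j$ is $1$-Lipschitz, then $\E\sup_v\sum_j\varepsilon_jf_j(g_j(v))\leq\E\sup_v\sum_j\varepsilon_jg_j(v)$ \citep[Section 4.2]{ledoux}.
\item[(c)] By Dudley's inequality, $\E\sup_v\sum_{j\leq s}\varepsilon_jg_j(v)\leq C\sqrt s$ if the $g_j$ are $1$-Lipschitz on a bounded subset of a Euclidean space, or if they are indicators and the sets $\{j:g_j(v)=1\}$ form a class of bounded VC dimension. The expected uniform deviation of an empirical law of size $t$ over a VC class is at most $C/\sqrt t$. The constants depend only on the dimension and diameter, or on the VC dimension \citep[Chapter 8]{vershynin}.
\item[(d)] The truth values of $h$ polynomial inequalities of degree at most $d_0$ in $d_1$ variables form at most $(Cd_0h)^{d_1}$ patterns, for an absolute constant $C$ \citep{warren}.
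\end{enumerate}

Let $\nu(S)$ be the law of $(\hat\mu(S,X),Y)$ for a fixed sample $S$, and define
\[
  \nu_k=\nu(S_k),\qquad \bar\nu=\frac1K\sum_{k=1}^K\nu_k,\qquad p^*=\Phi(W_N,\bar\nu),\qquad \Delta=\sup_{w,\tau}|\Phi(w,\hat\nu)-\Phi(w,\bar\nu)| .
\]
In case (F), let $\mathcal{P}$ be the set of all laws on $\mathbb{R}^{M+1}$. In case (LS), restrict $w=(z,y)$ to $\|z\|\leq1$ and $|y|\leq1$, and let $\mathcal{P}$ consist of the laws on this set with $\int zz^\top d\nu\succeq\lambda I$ and with conditional density of $y$ given $z$ at most $\kappa$. In both cases $\mathcal{P}$ is convex and contains every $\nu(S)$. The first lemma contains all that the upper bounds require of the meta-learner.

\begin{lemma}\label{lmm:top}
With or without a buffer, $\E\Delta\leq c/\sqrt t$. Moreover, for any $s\geq1$, any $\tau,a\in[0,1]$, any points $w_1,\dots,w_s$ and any $\eta_1,\dots,\eta_s\in\mathcal{P}$,
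\begin{equation}\label{eq:rad}
  \E\sup_{\nu\in\mathcal{P}}\sum_{j=1}^s\varepsilon_j\,\Phi\big(w_j,(1-a)\eta_j+a\nu\big)\leq ca\sqrt s .
\end{equation}
\end{lemma}

\renewcommand{\proofname}{Proof}

\begin{proof}
Given the partition and $S_k$, the pairs $W_i$ with $i\in A_k$ are independent with law $\nu_k$. By the triangle inequality, a bound on an expected uniform deviation within each fold is therefore also a bound for $\hat\nu-\bar\nu$.

In case (F), this observation and (a) give $\E\Delta\leq1/\sqrt t$. The part of the $j$-th term in (\ref{eq:rad}) that depends on $\nu$ is $a\varepsilon_j\int f_j\,d\nu$, where
\[
  f_j=(1-\tau)I\{r>r(w_j)\}+\tau I\{r\geq r(w_j)\}.
\]
Number the points by increasing $r(w_j)$. Then $\sum_j\varepsilon_jf_j\leq\max_{0\leq k\leq s}(\varepsilon_1+\dots+\varepsilon_k)$ everywhere. By the reflection principle, this maximum has mean at most $\E|\varepsilon_1+\dots+\varepsilon_s|\leq\sqrt s$.

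In case (LS), let $C$ denote constants depending only on $(M,\kappa,\lambda)$. Put $\xi(\nu)=(\int zz^\top d\nu,\int zy\,d\nu)$. The map $\beta(G,g)=G^{-1}g$ is $C$-Lipschitz on the bounded convex set
\[
  \Xi=\{(G,g):G\succeq(\lambda/2)I,\ \|G\|_{\mathrm F}\leq1,\ \|g\|\leq1\}.
\]
For $w=(z,y)$, let $R(w,\beta)=\{(z',y'):|y'-\beta^\top z'|>|y-\beta^\top z|\}$. Given $z'$, the complement of this set is an interval whose endpoints are $2$-Lipschitz in $\beta$. Thus, for $\nu\in\mathcal{P}$, ties have probability zero and
\begin{equation}\label{eq:lip}
  |\nu(R(w,\beta))-\nu(R(w,\beta'))|\leq4\kappa\|\beta-\beta'\| .
\end{equation}
Let $\Delta_0$ be the sum of $\|\xi(\hat\nu)-\xi(\bar\nu)\|$ and the supremum of $|\hat\nu-\bar\nu|$ over the VC class of sets $\{|y-\beta^\top z|>v\}$ and $\{|y-\beta^\top z|\geq v\}$. By (c) and boundedness of the moments, $\E\Delta_0\leq C/\sqrt t$. If $\Delta_0\leq\lambda/2$, then $\xi(\hat\nu)\in\Xi$, and (\ref{eq:lip}) gives $\Delta\leq C\Delta_0$. Otherwise $\Delta\leq1\leq2\Delta_0/\lambda$. This proves the first claim.

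For (\ref{eq:rad}), put $R_j(\xi)=R\big(w_j,\beta((1-a)\xi(\eta_j)+a\xi)\big)$. The supremum in (\ref{eq:rad}) is at most
\[
  (1-a)\sup_{\xi\in\Xi}\sum_j\varepsilon_j\,\eta_j(R_j(\xi))+a\sup_{\xi\in\Xi,\,w}\sum_j\varepsilon_jI\{w\in R_j(\xi)\}.
\]
By (\ref{eq:lip}), each function in the first sum is $Ca$-Lipschitz, so the first term has mean at most $Ca\sqrt s$ by (c). After squaring and clearing a determinant, $w\in R_j(\xi)$ is a polynomial inequality in $(\xi,w)$ of degree at most $2M+2$. By (d), the resulting subsets of $\{1,\dots,s\}$ have VC dimension at most $C$. By (c), the second term also has mean at most $Ca\sqrt s$.
\end{proof}

The next lemma says that a model trained on a random subset reveals little about which member of a typical pair it has seen. Its proof uses the paired form of symmetrization, as in \citet{steinke}.

\begin{lemma}\label{lmm:swap}
Let $\mathcal{I}$ be a set of size $b+t+2$, let $B$ be a uniform subset of size $b+1$, and let $\nu_B\in\mathcal{P}$ be any function of $B$. For distinct $i,j\in\mathcal{I}$, let $g_{ij}:\mathcal{P}\to[0,1]$. Put $s=\min\{t,b\}$ and suppose that
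\[
  \E\sup_{\nu\in\mathcal{P}}\sum_{u=1}^s\varepsilon_ug_{i_uj_u}(\nu)\leq\gamma\sqrt s
\]
for every list of $s$ pairs. Define
\[
  \delta_{ij}=\dW\Big(\law\big(g_{ij}(\nu_B)\mid i\in B,\,j\notin B\big),\ \law\big(g_{ij}(\nu_B)\mid j\in B,\,i\notin B\big)\Big).
\]
Then the average $\bar\delta$ of the $\delta_{ij}$ is at most $2\gamma/\sqrt s$.
\end{lemma}

\begin{proof}
Choose $1$-Lipschitz functions $f_{ij}$ whose expectation under the first law exceeds that under the second by $\delta_{ij}$. Draw a uniform sequence of distinct elements $i_1,j_1,\dots,i_s,j_s$, and independent signs $\varepsilon_u$. Put $i_u$ in $B$ if $\varepsilon_u=1$, and $j_u$ otherwise. Complete $B$ with $b+1-s$ elements chosen uniformly from those not in the sequence.

Given $(i_u,j_u,\varepsilon_u)$, the law of $B$ is invariant under permutations fixing $i_u$ and $j_u$, so it is the corresponding conditional law in the statement. Therefore
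\[
  \frac{s\bar\delta}{2}
  =\E\sum_{u=1}^s\varepsilon_uf_{i_uj_u}\big(g_{i_uj_u}(\nu_B)\big)
  \leq\E\sup_{\nu\in\mathcal{P}}\sum_{u=1}^s\varepsilon_uf_{i_uj_u}\big(g_{i_uj_u}(\nu)\big)
  \leq\gamma\sqrt s,
\]
where the last step applies (b) conditionally on the sequence.
\end{proof}

\renewcommand{\proofname}{Proof of Proposition \ref{prop:buffer}}

\begin{proof}
Draw one more independent pair, with index $N+1$. Let $S_k'$ be $S_k$ with pair $N$ replaced by pair $N+1$, so that $S_1'=S_1$, and put $\nu_k'=\nu(S_k')$. Define
\[
  p_\ell=\Phi\Big(W_N,\ \frac1K\sum_{k\leq\ell}\nu_k'+\frac1K\sum_{k>\ell}\nu_k\Big),\qquad\ell=1,\dots,K,
\]
and note that $p_1=p^*$. We compare consecutive terms, and then compare $p_K$ with a uniform variable.

Fix $\ell\geq2$. Let $\mathcal{G}$ be generated by all $N+1$ pairs, by $\tau$, and by the folds $A_k$ with $k\notin\{0,\ell\}$. Given $\mathcal{G}$, only the division of $A_0\cup A_\ell$ is random. Put $\mathcal{I}=A_0\cup A_\ell\cup\{N,N+1\}$. For $B\subset\mathcal{I}$ of size $b+1$, let $\nu_B=\nu(S)$, where $S$ consists of the pairs with indices in $B$ or outside $\mathcal{I}$. Then
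\[
  \nu_\ell=\nu_{A_0\cup\{N\}},\qquad\nu_\ell'=\nu_{A_0\cup\{N+1\}} .
\]
Every other model is trained on all of $A_0\cup A_\ell$. Hence $W_N$, and the average $\eta$ of the $K-1$ laws common to $p_{\ell-1}$ and $p_\ell$, are $\mathcal{G}$-measurable.

For distinct $i,j\in\mathcal{I}$, let $w_{ij}$ and $\eta_{ij}$ be the values that $W_N$ and $\eta$ take when $i$, $j$ and $\mathcal{I}\setminus\{i,j\}$ play the roles of $N$, $N+1$ and $A_0\cup A_\ell$. Set
\[
  g_{ij}(\nu)=\Phi\big(w_{ij},(1-1/K)\eta_{ij}+\nu/K\big).
\]
By (\ref{eq:rad}), Lemma \ref{lmm:swap} applies given $\mathcal{G}$, with $\gamma=c/K$. By construction, the distance between $\law(p_{\ell-1}\mid\mathcal{G})$ and $\law(p_\ell\mid\mathcal{G})$ is $\delta_{N,N+1}$. Given $\tau$, the other folds and the pairs outside $\mathcal{I}$, the pairs in $\mathcal{I}$ are exchangeable, and permuting them permutes the array $(\delta_{ij})$. Thus $\E\delta_{N,N+1}=\E\bar\delta$. By convexity of $\dW$,
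\begin{equation}\label{eq:step}
  \E\,\dW\big(\law(p_{\ell-1}\mid D),\law(p_\ell\mid D)\big)\leq\frac{2c}{K\sqrt s}.
\end{equation}

Next, let $T'$ be the sample formed by $D$ and the extra pair, the latter placed in position $N$. The laws $\nu_k'$ and their average $\bar\nu'$ are functions of $T'$ and the partition. Given these, $W_N$ has law $\nu_1'$. For the rest of this paragraph, let the partition be uniform without the restriction $N\in A_1$. Let $a_k$ be the probability that $\Phi(W,\bar\nu')\leq\alpha$ for a new draw $W\sim\nu_k'$ and a uniform $\tau$. Since $\Phi(W,\bar\nu')$ is uniform when $W\sim\bar\nu'$, the $a_k$ average to $\alpha$. By symmetry between the folds, $\E[a_1\mid T']=\alpha$. Put $q_j=\E[a_1\mid T',\,j\in A_1]$ and $\sigma_j=\operatorname{sign}(q_j-\alpha)$. Then
\[
  \frac1N\sum_{j=1}^N|q_j-\alpha|
  =\operatorname{Cov}\Big(a_1,\ \frac1t\sum_{j\in A_1}\sigma_j\ \Big|\ T'\Big)\leq\frac1{\sqrt t},
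\]
because $a_1\in[0,1]$, and the mean of $t$ numbers in $[-1,1]$ sampled without replacement has variance at most $1/t$. Exchangeability of $T'$ gives $\E|q_N-\alpha|\leq1/\sqrt t$.

In the original experiment, $q_N=\Pr(p_K\leq\alpha\mid T')$. Integrating the last bound over $\alpha$, using convexity again, and adding (\ref{eq:step}) over $\ell$, we obtain
\begin{equation}\label{eq:pop}
  \E\,\dW\big(\law(p^*\mid D),\mathrm{Unif}\big)\leq\frac{3c}{\sqrt s}.
\end{equation}
Since $|p-p^*|\leq\Delta$, Lemma \ref{lmm:top} now gives the first assertion. If a distribution function differs from the uniform one by $u$ at some point, monotonicity forces their $L^1$ distance to be at least $u^2/2$. The second assertion follows from this and Jensen's inequality.
\end{proof}

\renewcommand{\proofname}{Proof of Proposition \ref{prop:upper}}

\begin{proof}
Let $\eta$ be the average of $\nu_1,\dots,\nu_{K-1}$, and put $p^\dagger=\Phi(W_N,\eta)$. This is the variable $p^*$ of a stack with $K-1$ folds and buffer $A_K$, so it satisfies (\ref{eq:pop}) with $s=t$. Inequality (\ref{eq:rad}) with a single term says that $\nu\mapsto\Phi(w,(1-a)\eta+a\nu)$ has oscillation at most $2ca$. Comparing $\nu=\nu_K$ with $\nu=\eta$ gives $|p^*-p^\dagger|\leq2c/K$.

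Thus $\tilde p=p^\dagger+p-p^*$ satisfies
\[
  |p-\tilde p|\leq\frac{2c}{K},\qquad\E\,\dW\big(\law(\tilde p\mid D),\mathrm{Unif}\big)\leq\frac{4c}{\sqrt t},
\]
which proves the first bound. As in the previous proof, the conditional distribution function $\tilde F$ of $\tilde p$ is at expected uniform distance at most $\sqrt{8c}\,t^{-1/4}$ from the uniform one. The second bound follows from $\tilde F(\alpha-2c/K)\leq m_\alpha\leq\tilde F(\alpha+2c/K)$.
\end{proof}

Two of the examples rely on the following property of modular sums. We write $\langle x\rangle$ for the fractional part of $x$, and $\equiv$ for equality modulo one.

\begin{lemma}\label{lmm:phase}
Consider an unbuffered stack with $t\geq2$. Let $H_i=H(X_i,Y_i)$ be uniform on $[0,1)$, and let $h(S)$ be the fractional part of the sum of $H$ over $S$. Then the $h_k=h(S_k)$ are independent, uniform, and independent of the future pair. Their average $\bar h$ satisfies
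\[
  K\bar h\equiv\theta+(K-1)H_N,\qquad\text{where }\theta=\Big\langle(K-1)\sum_{i\leq n}H_i\Big\rangle,
\]
and $\theta$ is uniform and independent of $h_1$.
\end{lemma}

\renewcommand{\proofname}{Proof}

\begin{proof}
Given the future pair and the partition, the $K$ within-fold sums are independent and uniform modulo one. The $h_k$ are their image under an integer matrix with zero diagonal and unit entries elsewhere. Its determinant is $\pm(K-1)\neq0$, so it preserves the uniform law on the torus. The congruence holds because each pair belongs to $K-1$ of the $S_k$. Finally, $\theta$ involves a training pair in $A_1$, and $h_1$ does not.
\end{proof}

\renewcommand{\proofname}{Proof of Proposition \ref{prop:lower}}

\begin{proof}
Put $J=I\{p\leq\alpha\}$. For any function $\chi$ of $D$ with $|\chi|\leq1$, we have $\E|m_\alpha-\alpha|\geq|\E[\chi(J-\alpha)]|$.

\emph{First problem.} The bound is trivial for $t=1$, so let $t\geq2$. Take independent variables $U$ and $V$, uniform on $[0,1]$, and $G$, uniform on $\{0,\dots,K-2\}$. Set $X=(U,G)$ and
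\[
  Y=\begin{cases}7/8+V/8,&U<1/L,\\ 3/4-V/2,&U\geq1/L,\end{cases}
  \qquad\quad
  H=\frac{\langle-2K(L-1)V\rangle+G}{K-1}.
\]
Then $H$ is a uniform function of $(X,Y)$, and $(K-1)H\equiv-2K(L-1)V$. Define
\[
  \hat\mu(S,X)=I\{h(S)/(2L)\leq U<1/L\}.
\]
The assumptions of (LS) hold with the stated constants, and the least squares coefficient under $\bar\nu$ is $15/16$. The two meta-learners therefore give the same $p^*$. Under $\bar\nu$ there are three ordered groups of scores:
\begin{itemize}
\item pairs with $U<1/L$ and $Z=0$, of mass $\bar h/(2L)$, have scores at least $7/8$;
\item pairs with $U\geq1/L$, of mass $1-1/L$, have scores $3/4-V/2$;
\item pairs with $Z=1$ have scores at most $1/16$.
\end{itemize}
Let $J^*=I\{p^*\leq\alpha\}$ and $\chi=-\sin2\pi(\theta-2KL\alpha)$, so that $\E\chi=0$. If the future pair is in the first group, then $J^*=1$. This group contributes $\E[\chi h_1]/(2L)=0$ to $\E[\chi J^*]$, by Lemma \ref{lmm:phase}. In the third group, $J^*=0$ almost surely. In the second group,
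\[
  p^*=\frac{\bar h}{2L}+\Big(1-\frac1L\Big)V_N,\qquad\text{so that}\qquad 2KLp^*=K\bar h+2K(L-1)V_N\equiv\theta .
\]
Thus $\chi=-\sin(4\pi KL(p^*-\alpha))$ in this group. Since $\bar h$ is independent of the future pair and $K\bar h$ is uniform modulo one,
\[
  \E[\chi J^*]=-\E\int_{\bar h/(2L)}^\alpha\sin\big(4\pi KL(u-\alpha)\big)\,du
  =\frac{1-\E\cos(2\pi K\bar h-4\pi KL\alpha)}{4\pi KL}=\frac1{4\pi KL}.
\]
If $J\neq J^*$, then $|p-\alpha|\leq\Delta$. By (\ref{eq:sym}), $p$ is uniform and independent of $\Delta$, so this event has probability at most $2\E\Delta\leq2c/\sqrt t$. The first bound follows.

\emph{Second problem.} Let $X$ and $Y$ be independent and uniform on $[0,1]$ and $[7/8,1]$, respectively. With $\omega=1/(1000\sqrt t)$, define
\[
  \zeta(S)=\omega\sum_{(x,y)\in S}\cos2\pi x,\qquad\hat\mu(S,x)=I\{\cos2\pi(x-\zeta(S))<0\}.
\]
The assumptions of (LS) hold with $\kappa=8$ and $\lambda=1/2$. Put $\sigma_i=1-2Z_i$, let $\bar\sigma$ be the average of the $\sigma_i$, and let $\hat\pi=(1+\bar\sigma)/2$ be the fraction of pairs with $Z_i=0$.

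For $i\neq j$, delete the term of $X_j$, if present, from the value of $\zeta$ that defines $\sigma_i$, and vice versa. Each sign changes with probability at most $2\omega$. The modified signs are independent and fair, given the other features and the partition. Hence $|\E\sigma_i\sigma_j|\leq8\omega$, and
\[
  \E|\bar\sigma|\leq(1/N+8\omega)^{1/2}\leq0.135 .
\]

For either meta-learner, the scores with $Z_i=0$ are at least $7/8$, and the others are at most $1/8$. Given all features and the partition, the scores within each group are exchangeable. So $p$ is conditionally uniform on $[0,\hat\pi]$ if $Z_N=0$, and on $[\hat\pi,1]$ otherwise. Let $\bar J$ be the corresponding conditional mean of $J$. Since $\Pr(Z_N=0\mid\hat\pi)=\hat\pi$ and $\alpha\leq1/2$,
\begin{equation}\label{eq:jbar}
  \E|\bar J-\alpha-\alpha\sigma_N|
  =\E\big[\,|\min\{\hat\pi,\alpha\}-2\alpha\hat\pi|+(\alpha-\hat\pi)_+\big]
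  =\alpha\,\E|\bar\sigma| .
\end{equation}

Take $\chi=\sin2\pi\zeta(D)$, and let $\chi^+$ be the same function of all $N$ pairs. By (\ref{eq:sym}), $\E[\chi^+(J-\alpha)]=0$. Since $|\chi^+-\chi|\leq2\pi\omega$, equation (\ref{eq:jbar}) gives
\[
  -\E[\chi(J-\alpha)]=\E[(\chi^+-\chi)(\bar J-\alpha)]\geq\alpha\,\E[(\chi^+-\chi)\sigma_N]-0.85\,\alpha\omega .
\]
Now $\chi^+-\chi$ is within $2\pi^2\omega^2\leq0.02\,\omega$ of $2\pi\omega\cos(2\pi X_N)\cos2\pi\zeta(D)$. Given $D$ and the partition, $\sigma_N\cos2\pi X_N$ has mean $(2/\pi)\cos2\pi\zeta(S_1)$. Therefore
\[
  \E[(\chi^+-\chi)\sigma_N]\geq4\omega\,\E[\cos2\pi\zeta(D)\cos2\pi\zeta(S_1)]-0.02\,\omega .
\]
The difference $\zeta(D)-\zeta(S_1)$ is symmetric, independent of $\zeta(S_1)$, and has variance at most $10^{-6}/2$. So the last expectation equals
\[
  \E\cos^22\pi\zeta(S_1)\cdot\E\cos2\pi(\zeta(D)-\zeta(S_1)),
\]
whose second factor is at least $0.99$. The first factor is at least $1/2$, because
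\[
  \E\cos4\pi\zeta(S_1)=\big(\E\cos(4\pi\omega\cos2\pi X)\big)^{N-t}>0 .
\]
Altogether, $|\E[\chi(J-\alpha)]|\geq(1.98-0.02-0.85)\,\alpha\omega\geq\alpha\omega$.
\end{proof}

\renewcommand{\proofname}{Proof of Corollary \ref{cor:rate}}

\begin{proof}
The upper bounds are in Proposition \ref{prop:upper}, and $t^{-1/4}\leq1/K$ when $K\leq N^{1/5}$. For the lower bounds, observe that $x\geq a/K-a'/\sqrt t$ and $x\geq a''/\sqrt t$, with positive constants, imply $(1+a'/a'')x\geq a/K$. Such an $x$ is therefore at least a constant multiple of $1/K+1/\sqrt t$. For $\mathcal{E}$, apply this to the bounds of Proposition \ref{prop:lower} with $L=4$, integrated over $[1/4,1/2]$. For a fixed level, take $L=\lceil1/\alpha\rceil$, and note that $\E m_\alpha=\alpha$ gives $\E(m_\alpha-\alpha)_+=\E|m_\alpha-\alpha|/2$.
\end{proof}

\renewcommand{\proofname}{Proof of Proposition \ref{prop:collapse}}

\begin{proof}
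Fix a small $\gamma\in(0,1)$, put $\Lambda=\sqrt{K/\gamma}$, and suppose that $M\geq4\pi e\Lambda$. Let $\mathcal{J}=\{x\in[0,1]:K|x-1/2|\leq\Lambda\}$. On $\mathcal{J}$, the Taylor polynomials of degree $M-1$ at $1/2$ approximate $\cos2\pi Kx$ and $\sin2\pi Kx$ with error at most
\[
  (2\pi\Lambda)^M/M!\leq(2\pi e\Lambda/M)^M\leq2^{-M}\leq\gamma .
\]
For distinct $d_1,\dots,d_M\in(0,1]$, the functions $\beta_j^\circ(x)=1/(1+d_jx)$ span all ratios $P(x)/\prod_j(1+d_jx)$ with $\deg P<M$. Taking the $d_j$ small enough, we obtain $u,v\in\mathbb{R}^M$ such that, on $\mathcal{J}$,
\begin{equation}\label{eq:approx}
  |u^\top\beta^\circ(x)-\cos2\pi Kx|\leq2\gamma,\qquad|v^\top\beta^\circ(x)-\sin2\pi Kx|\leq2\gamma .
\end{equation}

Let $X=(H,G,\sigma)$ have independent coordinates, with $H$ uniform on $[0,1)$, $\sigma$ a fair sign, $\Pr(G=0)=1-\gamma$, and $\Pr(G=j)=\gamma/M$ for $j=1,\dots,M$. For a small $\delta>0$, let $Y$ be independent of $X$ and uniform on $[1/2-\delta^2,1/2+\delta^2]$. With $h$ as in Lemma \ref{lmm:phase} and $e_j$ the coordinate vectors, define
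\[
  \hat\mu(S,X)=\begin{cases}
    \frac12\big(1+\sigma\sqrt{d_jh(S)}\big)\,e_j,&G=j\geq1,\\[2pt]
    \delta\big(u\cos2\pi(K-1)H+v\sin2\pi(K-1)H\big),&G=0.
  \end{cases}
\]
Direct calculation gives
\[
  \int zy\,d\bar\nu=\frac{\gamma}{4M}\sum_je_j,\qquad
  \int zz^\top d\bar\nu=\frac{\gamma}{4M}\operatorname{diag}(1+d_j\bar h)+\frac{(1-\gamma)\delta^2}{2}(uu^\top+vv^\top).
\]
The same formulas hold for each $\nu(S)$, with $h(S)$ in place of $\bar h$. Thus, for small $\delta$, the assumptions of (LS) hold with $\lambda=\gamma/(4M)$ and $\kappa=1/(2\delta^2)$. The least squares coefficient under $\bar\nu$ is $\beta^\circ(\bar h)+O(\delta^2)$, uniformly in $\bar h$. By (\ref{eq:approx}), we can fix $\delta$, independently of $n$, so that whenever $\bar h\in\mathcal{J}$, every pair with $G=0$ has a score satisfying
\[
  \Big|\frac{1/2-r_{\bar\nu}}{\delta}-\cos2\pi\big(K\bar h-(K-1)H\big)\Big|\leq5\gamma .
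\]

For a new draw from $\bar\nu$ with $G=0$, this cosine has the distribution function $F$ of $\cos2\pi H$. For the future pair it equals $\cos2\pi\theta$, by Lemma \ref{lmm:phase}. Put $U_D=F(\cos2\pi\theta)$, which is uniform and determined by $D$, and let $\varpi$ be the modulus of continuity of $F$. If $\bar h\in\mathcal{J}$ and $G_N=0$, then $|p^*-U_D|\leq\gamma+\varpi(10\gamma)$. Each of these two conditions fails with probability at most $\gamma$, the first by Chebyshev's inequality, since $K\bar h$ has mean $K/2$ and variance $K/12$. By Lemma \ref{lmm:top},
\[
  \E|p-U_D|\leq3\gamma+\varpi(10\gamma)+c/\sqrt t .
\]
Choose $\gamma$ so that $3\gamma+\varpi(10\gamma)\leq\epsilon$, and take $C_\epsilon=4\pi e/\sqrt\gamma$. This proves the first assertion. Finally, $I\{p\leq\alpha\}$ and $I\{U_D\leq\alpha\}$ differ only if $|U_D-\alpha|\leq\sqrt\epsilon$ or $|p-U_D|>\sqrt\epsilon$. The second assertion follows from Markov's inequality and conditioning on $D$.
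\end{proof}

\end{document}
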